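\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\UH}{\mathbb{H}}
\newcommand{\Mult}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Repart}{\operatorname{Re}}
\newcommand{\Impart}{\operatorname{Im}}
\newcommand{\eqlaw}{\stackrel{\mathrm{law}}{=}}

\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{Sharp divisibility thresholds for the scale factor between generalized Gaussian laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_r$ have density proportional to $\exp(-|x|^r/2)$. For $0<p<q$, Salazar identified the positive independent factor in $X_p\eqlaw V_{p,q}X_q$ as a size-biased stable power, and asked whether it is infinitely divisible or a generalized gamma convolution (GGC). We prove that $V_{p,q}$ is infinitely divisible exactly when $1/p-1/q\ge1$, and that
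\[
\text{GGC}\iff\text{self-decomposable}\iff \frac1p-\frac1q\ge1\ \text{ and }\ q\ge2p .
\]
For the factor between radial generalized Gaussian laws on $\R^d$, the criterion for infinite divisibility is the same in every dimension, but the GGC criterion fails for every $d\ge2$. In the plane, the two inequalities still imply the GGC property if
\[
p\le p_*=\frac{3\sqrt{57}-19}{4}=0.9123\ldots,
\]
and this constant is optimal: for $p_*<p<1$ and $1/p-1/q=1$, the planar factor is self-decomposable and is not a GGC. We also obtain that the power $S_\alpha^{-\gamma}$, $\gamma>0$, of a positive $\alpha$-stable variable is a GGC if and only if $\alpha\le1/2$ and $\gamma\ge\alpha/(1-\alpha)$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Write $X_r$, $r>0$, for a real random variable with density proportional to $\exp(-|x|^r/2)$. Given $0<p<q$, put
\begin{equation}
a=\frac1p,\qquad b=\frac1q,\qquad \alpha=\frac pq,\qquad \delta=a-b,\qquad W_0=S_\alpha^{-b},
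\label{eq:notation}
\end{equation}
where $S_\alpha>0$ has Laplace transform $\exp(-\lambda^\alpha)$. Answering a question of \citet{Dytso2018}, \citet{Salazar2026} showed that $X_p\eqlaw V_{p,q}X_q$ for a positive independent factor with a unique law, namely $2^\delta$ times the size-biased version of $W_0$. These factors satisfy the cocycle identity $V_{p,r}\eqlaw V_{p,q}V_{q,r}$. That paper closes by asking for finer properties of the factor, among them infinite divisibility and membership in the class of generalized gamma convolutions (GGC). Since the factor is unique, the answer determines how far the factorization can be strengthened by placing the mixing law in one of the classes
\[
\text{GGC}\ \subset\ \text{self-decomposable}\ \subset\ \text{infinitely divisible}.
\]

Earlier work concerns $W_0$ rather than its size-biased version. In the notation \eqref{eq:notation}, \citet{JedidiSimon2013} proved that $W_0$ is infinitely divisible exactly when $\delta\ge1$, that it is self-decomposable if also $q\ge2p$, and that it is a GGC if $p\le1/4$ and $q\ge4p$. Such properties do not automatically survive size-biasing. The stronger property of hyperbolic complete monotonicity (HCM) does survive it. The density of $W_0$ is HCM for $2p\le q\le1$ by \citet{BoschSimon2016}, and for $2p\le q\le3p$, $\delta\ge1$, by \citet{Fourati2016}. Fourati also showed that on the line $\delta=1$ the density is not HCM when $q>3p$, and that $W_0$ is not a GGC there when $q<2p$. The HCM method therefore cannot decide the question. Recent preprints \citep{Sjodin2026,WangYin2026} address Bondesson's conjecture that powers of order greater than one preserve the GGC class. We do not use them. Such a theorem would give no information on the line $\delta=1$, where no smaller power of $V_{p,q}$ is even infinitely divisible.

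We give the complete answer. The factor is infinitely divisible if and only if $\delta\ge1$. It is self-decomposable if and only if it is a GGC, and this happens exactly when
\begin{equation}
\frac1p-\frac1q\ge1\qquad\text{and}\qquad q\ge2p.
\label{eq:condition}
\end{equation}
The two lower bounds come from the behavior of the law at infinity and at zero. The main work is to show that they suffice for the GGC property. On the line $\delta=1$, the Laplace transform of $W_0$ solves a cubic differential equation, and the GGC property follows from the invariance of a half-plane under its flow. The cocycle then carries the property away from this line, even though the factors by which we multiply are not infinitely divisible.

The same flow shows where the classification stops. For radial generalized Gaussian laws on $\R^d$, the factor is obtained by size-biasing $W_0$ a total of $d$ times. We prove that $\delta\ge1$ characterizes infinite divisibility for all $d$. For $d=1$ this can also be deduced from the theorem of \citet{Kristiansen1994} on gamma mixtures of shape two, which does not cover larger $d$. In contrast, for every $d\ge2$ we exhibit pairs satisfying \eqref{eq:condition} whose factor is not a GGC. For $d=2$ we find the exact value of $p$ beyond which such pairs exist.

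\paragraph{Contents.} Section~\ref{sec:prelim} states the results that we quote and proves the lemmas, the last two of which contain the main arguments. The classification is stated and proved in Section~\ref{sec:theorem}. Section~\ref{sec:consequences} treats powers and explicit examples, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

Random variables that are multiplied or added are always independent. We write $G_\theta$ for a gamma variable with shape $\theta$ and rate one, and $\UH$ for the open upper half-plane. Standard facts on completely monotone, Bernstein and Stieltjes functions are taken from \citet{Schilling2012}.

\subsection{Tilted factors and divisibility classes}

\begin{definition}[Tilted factor]
If $Y>0$ and $\E Y^d<\infty$, let $Y^{(d)}$ have the law $y^d\,\Prob(Y\in\dd y)/\E Y^d$. For $0<p<q$ and real $d\ge0$, put
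\[
V_{p,q}^{(d)}=2^\delta W_0^{(d)}.
\]
Here the superscript counts the tilt from $W_0$, so that $V_{p,q}^{(1)}=V_{p,q}$.
\end{definition}

The first lemma repeats the Mellin calculation of \citet{Salazar2026} with a general tilt.

\begin{lemma}[Mellin identities]
\label{lem:mellin}
For $0<p<q<r$, $d>0$, $\gamma>0$ and $\Repart s\ge0$,
\begin{equation}
\E\bigl(V_{p,q}^{(d)}\bigr)^s=2^{\delta s}\,\frac{\Gamma(a(s+d))\,\Gamma(bd)}{\Gamma(b(s+d))\,\Gamma(ad)},
\label{eq:mellin}
\end{equation}
and
\begin{equation}
V_{p,r}^{(d)}\eqlaw V_{p,q}^{(d)}V_{q,r}^{(d)},\qquad
(V_{p,q})^\gamma\eqlaw V_{p/\gamma,\,q/\gamma}^{(1/\gamma)}.
\label{eq:cocycle}
\end{equation}
If $d$ is an integer and $\mathbf X_r$ has density proportional to $\exp(-\|x\|^r/2)$ for a fixed norm on $\R^d$, then $V_{p,q}^{(d)}$ is, in law, the unique positive $V$ with $\mathbf X_p\eqlaw V\mathbf X_q$.
\end{lemma}

\begin{proof}
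The classical formula
\begin{equation}
\E W_0^s=\frac{\Gamma(1+as)}{\Gamma(1+bs)},\qquad \Repart s\ge0,
\label{eq:W0}
\end{equation}
gives \eqref{eq:mellin}, and comparing Mellin transforms gives \eqref{eq:cocycle}. In polar coordinates, the direction of $\mathbf X_r$ is independent of its norm and has a law that does not depend on $r$. Moreover,
\[
\E\|\mathbf X_r\|^s=2^{s/r}\,\frac{\Gamma((s+d)/r)}{\Gamma(d/r)}\ne0.
\]
Hence $\mathbf X_p\eqlaw V\mathbf X_q$ holds exactly when $\E V^s$ is given by \eqref{eq:mellin} on the imaginary axis.
\end{proof}

\begin{definition}[Divisibility classes]
A variable $Y\ge0$ with Laplace transform $\phi$ is self-decomposable if
\[
-\log\phi(\lambda)=c\lambda+\int_0^\infty(1-e^{-\lambda x})\frac{k(x)}x\dd x
\]
with $c\ge0$ and $k\ge0$ nonincreasing. It is a GGC if, in addition, $k$ is completely monotone. A positive function $f$ on $(0,\infty)$ is HCM if, for each $u>0$, $f(uv)f(u/v)$ is a completely monotone function of $v+1/v$.
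\end{definition}

We use the following known facts.
\begin{enumerate}
\item[(F1)] Put $\Theta(\lambda)=-\lambda\phi'(\lambda)/\phi(\lambda)$. Then $Y$ is self-decomposable if and only if $\Theta$ is a Bernstein function. It is a GGC if and only if $\Theta(\lambda)/\lambda$ is a Stieltjes function, or equivalently, $\Theta$ extends analytically to $\C\setminus(-\infty,0]$ with $\Impart\Theta\ge0$ on $\UH$ \citep[Chapters~5--8]{Schilling2012}.
\item[(F2)] The GGC class is closed under weak limits. If $Y$ is a GGC, $d>0$ and $\E Y^{-d}<\infty$, then $Y^{(-d)}$ is a GGC \citep[Theorems~3.1.5 and~6.2.4]{Bondesson1992}.
\item[(F3)] A law with an HCM density is a GGC. The HCM functions include $v^\gamma$ for $\gamma\in\R$, and $e^{-cv}$ and $1/(v+c)$ for $c\ge0$. They are closed under products and under the substitution $v\mapsto v^\beta$, $|\beta|\le1$ \citep[Chapter~5]{Bondesson1992}.
\item[(F4)] The density of $S_\alpha$ is HCM for $\alpha\le1/2$ \citep{BoschSimon2016}.
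\item[(F5)] Let $z_c=(1-\alpha)\alpha^{\alpha/(1-\alpha)}$. Then $S_\alpha^{-\alpha/(1-\alpha)}\eqlaw G_1/A$ for a variable $A\ge z_c$ \citep{Kanter1975}, and $\log(A/z_c)$ has a completely monotone density \citep[Theorem~3.2]{JedidiSimon2013}.
\end{enumerate}

\begin{lemma}[Gamma mixture and infinite divisibility]
\label{lem:id}
Let $\delta\ge1$ and $d\ge0$. Then $V_{p,q}^{(d)}\eqlaw G_{d+1}M$ for some $M>0$, and $V_{p,q}^{(d)}$ is infinitely divisible.
\end{lemma}

\begin{proof}
Put $\beta=1/\delta\le1$. Since $b=\delta\alpha/(1-\alpha)$, (F5) gives $W_0\eqlaw(G_1/A)^\delta$. The function $\Prob(W_0>v)=\E\exp(-Av^\beta)$ is completely monotone, so $W_0\eqlaw G_1M_0$ for some $M_0>0$. Tilting both factors proves the first assertion.

If $g$ is the density of $\log(A/z_c)$, then $G_1/A$ has density
\[
\E[Ae^{-vA}]=e^{-z_cv}\int_0^\infty e^{-vy}g\bigl(\log(1+y/z_c)\bigr)\dd y .
\]
The integral is the Laplace transform of a completely monotone function, hence a Stieltjes function. It remains one after the substitution $v\mapsto v^\beta$. Thus $W_0^{(d)}$ has density
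\[
h(v)\int_{[0,\infty]}\frac{1+y}{v+y}\,\nu(\mathrm dy),\qquad h(v)=v^{d+\beta-1}\exp(-z_cv^\beta),
\]
where $\nu$ is a finite nonzero measure and the kernel equals $1$ at $y=\infty$.

Let $\phi_y$ be the Laplace transform of $h(v)(1+y)/(v+y)$. This function of $v$ is HCM. It is integrable for $y>0$, and also for $y=0$ if $\nu(\{0\})>0$. By (F3) and (F1), $\phi_y=e^{-\Psi_y}$, where $\Psi_y'$ is a nonzero Stieltjes function; in particular $\Impart\Psi_y\ge0$ on $\UH$. For $y<\infty$ we have $y\phi_y-\phi_y'=(1+y)\phi_\infty$, so
\[
R_y:=\frac{\phi_y}{\phi_\infty}=\frac{1+y}{y+\Psi_y'}
\]
is a complete Bernstein function, as is $R_\infty=1$. Its principal logarithm is $\Psi_\infty-\Psi_y$. Consequently,
\begin{equation}
0\le\arg R_y(\lambda)\le\min\{\arg\lambda,\ \Impart\Psi_\infty(\lambda)\},\qquad\lambda\in\UH.
\label{eq:sector}
\end{equation}

The Laplace transform of $W_0^{(d)}$ is $\phi=\phi_\infty R$, with $R=\int R_y\,\nu(\mathrm dy)$. This mixture of complete Bernstein functions is finite on $(0,\infty)$, so it converges locally uniformly on $\C\setminus(-\infty,0]$. The sector in \eqref{eq:sector} does not depend on $y$ and has opening less than $\pi$. Hence $R(\lambda)$ is nonzero and lies in the same sector. It follows that $-\log\phi=\Psi_\infty-\log R$ has nonnegative imaginary part on $\UH$. Being nonnegative on $(0,\infty)$, it is a complete Bernstein function, which proves infinite divisibility.
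\end{proof}

\subsection{Propagation along the cocycle}

\begin{definition}[Gamma multipliers]
For $\theta>0$, let $\Mult_\theta$ be the class of variables $M\ge0$ for which $G_\theta M$ is a GGC.
\end{definition}

This class is closed under scaling and weak limits. Its closure under products comes from geometric function theory. Let $*$ denote the coefficientwise product of power series, and put $D^\theta f=(z(1-z)^{-\theta})*f$.
\begin{enumerate}
\item[(F6)] Fix $\theta>0$, and consider the functions $f$ analytic on $\C\setminus[1,\infty)$, with $f(0)=0$ and $f'(0)=1$, such that
\[
\frac{D^{\theta+1}f(z)}{D^\theta f(z)}=\int_{[0,1]}\frac{\mu(\mathrm dt)}{1-tz}
\]
for some probability measure $\mu$. These are the universally prestarlike functions of order $1-\theta/2$ \citep[Theorem~1.1]{RSS2009}, and they are closed under $*$ \citep{RS2009,RSS2009}.
\end{enumerate}
\citet{Mergny2026} applies (F6) to Markov--Krein transforms. The next lemma is the translation that we need, and we claim no novelty for it.

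\begin{lemma}[Products of multipliers]
\label{lem:product}
If $M,M'\in\Mult_\theta$, then $MM'\in\Mult_\theta$.
\end{lemma}

\begin{proof}
The Laplace transform of $G_\theta M$ is $\E(1+\lambda M)^{-\theta}$. The associated function $1-\Theta(\lambda)/\theta$ is the left side of
\begin{equation}
\frac{\E(1+\lambda M)^{-\theta-1}}{\E(1+\lambda M)^{-\theta}}=\int_{[0,\infty)}\frac{\mu(\mathrm dt)}{1+\lambda t}.
\label{eq:ratio}
\end{equation}
In particular $\Theta\le\theta$. By (F1), the GGC property then means that $\Theta(\lambda)$ is the integral of $\lambda t/(1+\lambda t)$ against a measure of mass at most $\theta$. Placing the missing mass at $t=0$, we see that $M\in\Mult_\theta$ if and only if \eqref{eq:ratio} holds for a probability measure $\mu$.

If $M\le1$, the left side of \eqref{eq:ratio} is real analytic on $(-1,\infty)$, so $\mu$ is carried by $[0,1]$. The function $f_M(z)=\E[z/(1-zM)]$ satisfies
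\[
D^\theta f_M(z)=z\,\E(1-zM)^{-\theta},\qquad f_M*f_{M'}=f_{MM'}.
\]
Thus (F6) and scaling prove the lemma for bounded $M$ and $M'$.

In general, $G_\theta M$ has Laplace transform $\exp\{-\theta\int\log(1+\lambda t)\,\mu(\mathrm dt)\}$. Approximating $t$ from below by simple functions shows that $G_\theta M$ is a weak limit of finite sums $\sum_it_iG_{\theta_i}$, with $t_i\ge0$ and $\sum_i\theta_i=\theta$. By the beta--gamma algebra, these sums have the form $G_\theta M_n$ with bounded $M_n\in\Mult_\theta$. If $M'$ is bounded, then $G_\theta M_nM'$ is a GGC and converges weakly to $G_\theta MM'$. This proves the lemma when one variable is bounded. Repeating the approximation for the other variable finishes the proof.
\end{proof}

\begin{lemma}[Increasing the second parameter]
\label{lem:propagation}
Let $d\in\{1,2\}$ and $1\le q<r$. Then $V_{q,r}^{(d)}\in\Mult_{d+1}$. Consequently, if $1/p-1/q\ge1$ and $V_{p,q}^{(d)}$ is a GGC, then so is $V_{p,r}^{(d)}$.
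\end{lemma}

\begin{proof}
The second assertion follows from the first. Indeed, Lemma~\ref{lem:id} gives $V_{p,q}^{(d)}\eqlaw G_{d+1}M$, where $M\in\Mult_{d+1}$ by assumption, and Lemma~\ref{lem:product} applies to the cocycle identity in \eqref{eq:cocycle}. We prove the first assertion in three steps.

\emph{Step 1: the L\'evy measure of the logarithm.} Malmst\'en's formula reads
\[
\log\frac{\Gamma((s+d)/\rho)}{\Gamma(d/\rho)}=c_\rho s+\int_0^\infty(e^{-sx}-1+sx)\frac{e^{-xd}}{x(1-e^{-\rho x})}\dd x,
\]
with $c_\rho$ real. Subtract the cases $\rho=q$ and $\rho=r$, use
\[
\frac1x\left(\frac1{1-e^{-qx}}-\frac1{1-e^{-rx}}\right)=\int_q^r\frac{e^{-\rho x}}{(1-e^{-\rho x})^2}\dd\rho,
\]
and substitute $m=e^{-x}$. By \eqref{eq:mellin}, there is a real constant $c$ such that, for $\xi\in\R$,
\begin{equation}
\log\E\bigl(V_{q,r}^{(d)}\bigr)^{i\xi}=ic\xi+\int_0^1(m^{i\xi}-1-i\xi\log m)\frac{k(m)}{1-m}\dd m,
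\label{eq:levy}
\end{equation}
where the integral converges absolutely and
\[
k(m)=\int_q^rm^{d-1}k_\rho(m)\dd\rho,\qquad k_\rho(m)=\frac{(1-m)m^\rho}{(1-m^\rho)^2}.
\]

\emph{Step 2: the shape of $k$.} Fix $\rho>1$ and write $m=e^{-2y}$. Define
\begin{align*}
J&=(1-m)^2\frac{\mathrm d}{\mathrm dm}\frac{m^\rho}{(1-m^\rho)^2}
=\rho\left(\frac{\sinh y}{\sinh\rho y}\right)^2\coth\rho y,\\
H&=-\frac12\frac{\mathrm d}{\mathrm dy}\log J=\rho\coth\rho y-\coth y+\frac\rho{\sinh2\rho y}.
\end{align*}
The partial fraction expansion of $\coth$ gives
\[
\frac Hy=2\sum_{n\ge1}\frac{n^2\pi^2(\rho^2-1)}{(\rho^2y^2+n^2\pi^2)(y^2+n^2\pi^2)}+\frac\rho{y\sinh2\rho y}.
\]
Thus $H/y$ is positive and decreasing in $y$, and since $H>0$, so is $J$. We have $(1-m)k_\rho''(m)=\mathrm dJ/\mathrm dm=JH/m$, and therefore
\[
m^3k_\rho''(m)=e^{-2y}\cdot J\cdot\frac Hy\cdot\frac y{e^{2y}-1}.
\]
All four factors are positive and decreasing in $y$, hence increasing in $m$. It follows that, on $(0,1)$,
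\[
k_\rho''>0,\qquad (mk_\rho)'''=m^{-2}(m^3k_\rho'')'\ge0 .
\]
So for $d=1,2$, the derivative of order $d+1$ of $m^{d-1}k_\rho(m)$ is nonnegative. The derivatives of orders $0,\dots,d$ vanish at zero because $\rho>1$. Taylor's formula, integrated over $\rho\in(q,r)$, yields
\begin{equation}
k(m)=\int_{[0,m)}\left(\frac{m-t}{1-t}\right)^d\tau(\mathrm dt)
\label{eq:spline}
\end{equation}
for a nonnegative measure $\tau$ that is finite on compact subsets of $[0,1)$.

\emph{Step 3: approximation by products.} Insert \eqref{eq:spline} in \eqref{eq:levy}, apply Fubini's theorem, and substitute $m=m_t(v):=1-(1-t)v$. The exponent \eqref{eq:levy} becomes $ic\xi+\int\chi_t(\xi)\,\tau(\mathrm dt)$, where
\[
\chi_t(\xi)=\int_0^1\bigl(m_t(v)^{i\xi}-1-i\xi\log m_t(v)\bigr)\frac{(1-v)^d}v\dd v .
\]
Fix $t\in[0,1)$ and $w>0$. For $n>w$, let $B_n$ be a beta variable with parameters $w/n$ and $d+1-w/n$. Then
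\[
G_{d+1}\,m_t(B_n)\eqlaw G_{d+1-w/n}+tG_{w/n},
\]
so $m_t(B_n)\in\Mult_{d+1}$. Dominated convergence gives
\[
n\bigl(\E\,m_t(B_n)^{i\xi}-1\bigr)\longrightarrow w\int_0^1\bigl(m_t(v)^{i\xi}-1\bigr)\frac{(1-v)^d}v\dd v .
\]
Hence the product of $n$ copies of $m_t(B_n)$, multiplied by a fixed positive constant, converges weakly to a variable $L$ with $\E L^{i\xi}=e^{w\chi_t(\xi)}$. By Lemma~\ref{lem:product}, $L\in\Mult_{d+1}$.

A second application of that lemma shows that $\int\chi_t\,\tau'(\mathrm dt)$ is the exponent of a member of $\Mult_{d+1}$ for every finitely supported measure $\tau'\ge0$. Since $\chi_t(\xi)$ is continuous in $t$, weak limits give the same conclusion for the restriction of $\tau$ to $[0,t_0]$, $t_0<1$. Letting $t_0\uparrow1$ completes the proof.
\end{proof}

\subsection{The line $1/p-1/q=1$}

\begin{lemma}[Critical factors]
\label{lem:critical}
Let $1/p-1/q=1$ and $q>1$. Then:
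\begin{enumerate}
\item[(i)] $V_{p,q}^{(1)}$ is a GGC;
\item[(ii)] $V_{p,q}^{(2)}$ is a GGC if and only if $pq\le19/2$;
\item[(iii)] $V_{p,q}^{(2)}$ is self-decomposable.
\end{enumerate}
\end{lemma}

\begin{proof}
Here $a=b+1$ and $0<b<1$. By (F5), the moment generating function of $W_0$ is
\[
\psi(z)=\E\frac A{A-z}.
\]
It is analytic on $\Omega=\C\setminus[z_c,\infty)$, where $z_c=b^b/a^a$. It is positive on $(-\infty,z_c)$ and maps $\UH$ into $\UH$. By \eqref{eq:W0} and the generalized binomial series \citep[Section~5.4]{GKP1994}, near zero we have
\[
\psi(z)=\sum_{n\ge0}\binom{an}nz^n=\frac{B}{a-bB},\qquad\text{where } B=1+zB^a,\quad B(0)=1 .
\]
Differentiating $z=(B-1)B^{-a}$ gives $zB'=B(B-1)/(a-bB)$. Hence $w=1+b\psi=a/(a-bB)$ satisfies $ab\,zw'=w(w-1)(w-a)$. To center this cubic, put
\[
\eta=\frac{1-b}3,\qquad\kappa=\frac{1+2b}3,\qquad\sigma=\eta+\kappa,\qquad u=w-\sigma=\eta+b\psi .
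\]
Then $0<\eta<\kappa$ and $u(0)=\kappa$. By analytic continuation, throughout $\Omega$,
\begin{equation}
ab\,zu'=P(u):=(u+\sigma)(u-\eta)(u-\kappa)=u^3-c_1u+c_0,
\label{eq:ode}
\end{equation}
where $c_0=\sigma\eta\kappa>0$ and $c_1=(1+ab)/3$. From $9\kappa^2=1+4ab$ and $9\sigma\eta=2-ab$ we get
\begin{equation}
3\kappa^2-c_1=2\kappa^2-\sigma\eta=ab,\qquad
\Delta:=7\kappa^2-3c_1=\frac{19ab-2}9 .
\label{eq:constants}
\end{equation}

Put $Q_1=ab\,z\psi''/\psi'$ and $Q_2=ab\,z\psi'''/\psi''$. Since $\psi'$ is proportional to $P(u)/z$, and $\psi''$ to $\psi'Q_1/z$, logarithmic differentiation gives
\begin{align*}
Q_1&=P'(u)-ab=3(u^2-\kappa^2),\\
Q_2&=Q_1+\frac{2uP(u)}{u^2-\kappa^2}-ab=5(u^2-\kappa^2)-\sigma\eta+\frac{2c_0}{u+\kappa}.
\end{align*}
Both functions are analytic on $\Omega$, because $u$ omits $(-\infty,0]$. For the variable $W_0^{(d)}$, $d=1,2$, the function in (F1) is
\begin{equation}
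\Theta(\lambda)=-\frac{Q_d(-\lambda)}{ab}.
\label{eq:theta}
\end{equation}
Thus $V_{p,q}^{(d)}$ is a GGC if and only if $\Impart Q_d\ge0$ on $\UH$. For $z\in\UH$, write $u(z)=x+iy$, so that $y>0$, and set
\[
N=|u+\kappa|^2,\qquad F=5xN-c_0 .
\]
Then
\begin{equation}
\Impart Q_1=6xy,\qquad\Impart Q_2=\frac{2yF}N .
\label{eq:imaginary}
\end{equation}

\emph{Proof of (i).} Fix $z_0\in\UH$ and follow the ray $z=e^{abt}z_0$, $t\in\R$. With a dot for the derivative in $t$, equation \eqref{eq:ode} becomes $\dot u=P(u)$, and its real part is
\begin{equation}
\dot x=x(x^2-3y^2-c_1)+c_0 .
\label{eq:xdot}
\end{equation}
As $t\to-\infty$, $x\to\kappa>0$. At a first zero of $x$ we would have $\dot x\le0$, whereas \eqref{eq:xdot} gives $\dot x=c_0>0$. Hence $x>0$ on $\UH$, and \eqref{eq:imaginary} proves (i).

\emph{Proof of (ii).} Since $P(\kappa)=0$, we can write
\[
P(u)=(u+\kappa)(u^2-\kappa u+\kappa^2-c_1)+2c_0.
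\]
Along any solution of $\dot u=P(u)$, therefore,
\[
\dot N=2N(x^2-y^2-\kappa x+\kappa^2-c_1)+4c_0(x+\kappa).
\]
Combining this with \eqref{eq:xdot} and $y^2=N-(x+\kappa)^2$, we find
\[
\frac{\mathrm d}{\mathrm dt}(xN)=xN\bigl(8x(x+\kappa)+\Delta-5N\bigr)+c_0\bigl(N+4x(x+\kappa)\bigr).
\]
Multiplying by five and substituting $5xN=F+c_0$ gives
\begin{equation}
\dot F=c_0\bigl(28x(x+\kappa)+\Delta\bigr)-\bigl(5N-8x(x+\kappa)-\Delta\bigr)F .
\label{eq:Fdot}
\end{equation}
By \eqref{eq:constants}, the inequality $pq\le19/2$ is equivalent to $\Delta\ge0$.

Suppose that $\Delta\ge0$. Along each ray in $\UH$, $F\to20\kappa^3-c_0>0$ as $t\to-\infty$. Since $x>0$, equation \eqref{eq:Fdot} gives $\dot F>0$ at every zero of $F$. So $F$ has no first zero, $F>0$ on $\UH$, and $V_{p,q}^{(2)}$ is a GGC.

Suppose now that $\Delta<0$. We examine $u$ near $z_c$, in the coordinate $t=(ab)^{-1}\log(z/z_c)$. By Stirling's formula, $\binom{an}nz_c^n$ is of order $n^{-1/2}$, so $u\to\infty$ as $z\uparrow z_c$. Integrating \eqref{eq:ode} gives, for small $t<0$,
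\[
-2t=2\int_u^\infty\frac{\mathrm ds}{P(s)}=u^{-2}\bigl(1+O(u^{-2})\bigr),
\]
and the right side is a convergent power series in $1/u$. By the inverse function theorem, $1/u$ is an analytic function of $\sqrt{-2t}$ near zero, with $1/u=\sqrt{-2t}\,(1+O(t))$. Hence $u$ continues analytically from $\UH$ to the upper edge of the cut near $z_c$. On that edge $t>0$, the equation $\dot u=P(u)$ still holds, and
\[
u=\frac i{\sqrt{2t}}+O(\sqrt t\,),\qquad t\downarrow0 .
\]
In particular $x\to0$, $N\sim1/(2t)$ and $t^2F\to0$.

If $V_{p,q}^{(2)}$ were a GGC, then $F\ge0$ on $\UH$ by \eqref{eq:imaginary}, and on the edge by continuity. Equation \eqref{eq:Fdot} would then give
\[
\frac{\mathrm d}{\mathrm dt}(t^2F)=t^2\left(c_0\Delta+o(1)-\frac{1+o(1)}{2t}F\right)<0
\]
for all small $t>0$. Since $t^2F\to0$, this forces $F<0$, a contradiction.

\emph{Proof of (iii).} Evaluate $\psi$ and $u$ at $z=-\lambda<0$. By \eqref{eq:theta} with $d=2$,
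\[
\Theta'(\lambda)=\frac{\psi'(-\lambda)}a\left(10u-\frac{2c_0}{(u+\kappa)^2}\right).
\]
The first factor is completely monotone. Since $\psi(-\lambda)$ is a Stieltjes function, so is $\omega=b\psi/(\sigma+b\psi)$, and $0<\omega<1$. We have $u+\kappa=\sigma/(1-\omega)$. With $c_2=2c_0/\sigma^2$, the second factor equals
\[
(10\eta-c_2)+(10\sigma+2c_2)\,\omega+(10\sigma-c_2)\,\omega^2+10\sigma\sum_{n\ge3}\omega^n .
\]
All coefficients are positive, because $c_2=2\eta\kappa/\sigma<2\eta<2\sigma$. Thus $\Theta'$ is completely monotone, and (F1) gives self-decomposability.
\end{proof}

\section{The classification theorem}
\label{sec:theorem}

Let $p_*=(3\sqrt{57}-19)/4$ be the positive root of $2p^2+19p-19=0$.

\begin{theorem}[Divisibility of the generalized Gaussian factor]
\label{thm:main}
Let $0<p<q$. The factor $V_{p,q}$ is infinitely divisible if and only if $1/p-1/q\ge1$. It is self-decomposable if and only if it is a GGC, and this holds if and only if
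\[
\frac1p-\frac1q\ge1\qquad\text{and}\qquad q\ge2p .
\]
More generally, the following hold for real $d\ge0$.
\begin{enumerate}
\item $V_{p,q}^{(d)}$ is infinitely divisible if and only if $1/p-1/q\ge1$.
\item If $V_{p,q}^{(d)}$ is self-decomposable, then \eqref{eq:condition} holds.
\item If \eqref{eq:condition} holds and $d\le1$, then $V_{p,q}^{(d)}$ is a GGC.
\item If \eqref{eq:condition} holds, $d\le2$ and $p\le p_*$, then $V_{p,q}^{(d)}$ is a GGC.
\item If $p_*<p<1$ and $q=p/(1-p)$, then \eqref{eq:condition} holds and $V_{p,q}^{(2)}$ is self-decomposable, but $V_{p,q}^{(d)}$ is not a GGC for any $d\ge2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The assertions about $V_{p,q}$ are parts 1--3 with $d=1$. Write $V=V_{p,q}^{(d)}$.

\emph{Part 1.} Sufficiency is Lemma~\ref{lem:id}. Necessity is the usual tail obstruction. If $V$ is infinitely divisible, then, being nonnegative and nondegenerate, it has a L\'evy measure that gives some mass $c>0$ to an interval $[\varepsilon,\infty)$ with $\varepsilon>0$. Hence
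\[
\Prob(V\ge\varepsilon n)\ge e^{-c}\frac{c^n}{n!}=\exp\bigl(-n\log n+O(n)\bigr).
\]
By \eqref{eq:W0}, $\log\E V^s=\delta s\log s+O(s)$ as $s\to\infty$. For fixed $j>0$, Markov's inequality with $s=jn$ gives
\[
\Prob(V\ge\varepsilon n)\le\exp\bigl(-(1-\delta)jn\log n+O(n)\bigr).
\]
Thus $(1-\delta)j\le1$ for every $j$, and $\delta\ge1$.

\emph{Part 2.} By part 1, it remains to exclude $\alpha>1/2$. The series for the stable density \citep[Section~XVII.6]{Feller1971} shows that $W_0^{(d)}$ has density proportional to
\[
\sum_{n\ge1}(-1)^{n-1}\frac{\Gamma(n\alpha+1)}{n!}\sin(\pi n\alpha)\,v^{np+d-1}.
\]
For $\alpha>1/2$ the first two coefficients are both positive. By Watson's lemma, the Laplace transform $\phi$ of $W_0^{(d)}$ then satisfies
\[
\lambda^{d+p}\phi(\lambda)=C_0+C_1\lambda^{-p}+O(\lambda^{-2p}),\qquad\lambda\to\infty,
\]
with $C_0,C_1>0$. If the law is self-decomposable, $\Theta$ is nondecreasing by (F1), so $t\mapsto(d+p)t+\log\phi(e^t)$ is concave. A concave function with a finite limit at $+\infty$ never exceeds that limit. This contradicts $C_1>0$.

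\emph{Parts 3 and 4.} By (F2) it is enough to treat $d=1$, and $d=2$ with $p\le p_*$. Condition \eqref{eq:condition} implies $p<1$.

Assume first that $p\le1/2$. If $2p\le q\le1$, then $\alpha\le1/2$ and $b\ge1$. By (F4) and (F3), the density of $W_0^{(d)}$ is HCM, so $V$ is a GGC. In particular $V_{p,1}^{(d)}$ is a GGC, and Lemma~\ref{lem:propagation} extends the conclusion to all $q>1$.

Assume next that $1/2<p<1$. Then \eqref{eq:condition} says that $q\ge q_0:=p/(1-p)$, and $q_0>1$. Moreover,
\begin{equation}
pq_0=\frac{p^2}{1-p}\le\frac{19}2\iff p\le p_* .
\label{eq:pstar}
\end{equation}
By Lemma~\ref{lem:critical}, $V_{p,q_0}^{(d)}$ is a GGC in both cases under consideration. Lemma~\ref{lem:propagation} extends this to all $q>q_0$.

\emph{Part 5.} Here $\delta=1$, and $p>1/2$ gives $q>2p>1$. By \eqref{eq:pstar} and Lemma~\ref{lem:critical}, $V_{p,q}^{(2)}$ is self-decomposable and is not a GGC. By (F2), no $V_{p,q}^{(d)}$ with $d>2$ is a GGC either.
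\end{proof}

\begin{remark}[Direction of the tilt]
The sign in (F2) matters. For instance, $1+G_1$ is a GGC, while its size-biased version has Laplace transform $\frac12e^{-\lambda}(2+\lambda)(1+\lambda)^{-2}$ and is not one. Lemma~6.3 of the preprint of \citet{Fourati2016} is worded for tilts of either sign, but its proof treats negative tilts only. We do not use that lemma or its consequences.
\end{remark}

\section{Consequences and borderline cases}
\label{sec:consequences}

The case $d=0$ settles the GGC problem for negative stable powers. \citet{JedidiSimon2013} proved the property for $\alpha\le1/4$, $\gamma\ge4\alpha$, and expected it for $\alpha\le1/2$, $\gamma\ge2\alpha$. The HCM theorems recalled in the introduction cover $\alpha\le1/2$, $\gamma\ge1$, and $1/3\le\alpha\le1/2$, $\gamma\ge\alpha/(1-\alpha)$.

\begin{corollary}[Negative stable powers]
Let $0<\alpha<1$ and $\gamma>0$. Then $S_\alpha^{-\gamma}$ is a GGC if and only if
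\[
\alpha\le\frac12\qquad\text{and}\qquad\gamma\ge\frac\alpha{1-\alpha}.
\]
\end{corollary}

\begin{proof}
Apply parts 2 and 3 of Theorem~\ref{thm:main} with $d=0$, $p=\alpha/\gamma$ and $q=1/\gamma$.
\end{proof}

\begin{corollary}[Powers of the factor]
\label{cor:powers}
Let $0<p<q$ and $\gamma>0$. Then $(V_{p,q})^\gamma$ is infinitely divisible if and only if $\gamma\delta\ge1$. If $\gamma\ge1$, it is self-decomposable if and only if it is a GGC, and this holds if and only if $\gamma\delta\ge1$ and $q\ge2p$. For every $\gamma\le1/2$, there is a pair satisfying these two inequalities for which $(V_{p,q})^\gamma$ is not a GGC.
\end{corollary}

\begin{proof}
By \eqref{eq:cocycle}, this is Theorem~\ref{thm:main} for the pair $(p/\gamma,q/\gamma)$ and $d=1/\gamma$.
\end{proof}

\begin{example}[Gaussian mixtures]
Take $q=2$ and $p<2$. The random standard deviation $V_{p,2}$ is infinitely divisible exactly for $p\le2/3$, and the random variance $(V_{p,2})^2$ exactly for $p\le1$. Each is a GGC throughout its range.
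\end{example}

\begin{example}[Between the two thresholds]
For $p=1/3$ and $q=1/2$ we have $\delta=1$ and $q<2p$. The factor is infinitely divisible in every dimension and self-decomposable in none.
\end{example}

\begin{example}[A GGC on the line but not in the plane]
Take $p=11/12$ and $q=11$, so that $\delta=1$ and $pq=121/12>19/2$. The factor between the densities proportional to
\[
\exp\bigl(-\|x\|^{11/12}/2\bigr)\qquad\text{and}\qquad\exp\bigl(-\|x\|^{11}/2\bigr)
\]
is a GGC on $\R$. On $\R^2$ it is self-decomposable but not a GGC. The law depends continuously on $(p,q)$ by \eqref{eq:mellin}, so by (F2) the planar GGC property fails on a whole neighborhood of this pair. For $p=10/11$ and $q=10$ we have $pq=100/11<19/2$, and the planar factor is a GGC.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

For $p<q$, the mixing law in $X_p\eqlaw VX_q$ is infinitely divisible precisely when $1/p-1/q\ge1$. It is self-decomposable, or a GGC, precisely when $q\ge2p$ holds as well. The first threshold is the same for radial laws in all dimensions. The GGC criterion is special to the line, and in the plane it holds for all $q$ at a given $p<1$ exactly when $p\le p_*$.

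Two questions in higher dimensions are not settled here. We have not determined the full GGC region for $d\ge3$, or for $d=2$ and $p_*<p<1$. We also do not know whether \eqref{eq:condition} implies self-decomposability in every dimension. In the plane, we have proved this implication for $p\le p_*$ and on the line $1/p-1/q=1$.

\end{document}
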